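\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nF}{\nabla F}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beating the Tuned Rate in Non-Convex SGD:\\
Adaptive Step Sizes Pay Only Logarithms for Hessian Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much stochastic gradient descent (SGD) can gain from adaptive step sizes on non-convex objectives with affine noise variance $\sigma_0^2+\sigma_1^2\nm{\nF}^2$. Adaptive step sizes are known to match optimally tuned SGD, whose cost is proportional to the largest Hessian eigenvalue $L$. We show that they can remove any fixed number of large eigenvalues from this cost, up to logarithms. Suppose that the Hessian eigenvalues are at most $\ell_0+\ell_1\nm{\nF}$ in absolute value, except for $k$ positive outliers of order $L$ whose eigenvectors may change from point to point. We give a scalar step-size rule with which minibatch SGD, from initial gap $\Delta$ and in any dimension, finds an $\eps$-stationary point using
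\[
\widetilde O\Big(\big(1+\sigma_1^2+\tfrac{\sigma_0^2}{\eps^2}\big)\big(1+\tfrac{\ell_0\Delta}{\eps^2}+\tfrac{\ell_1\Delta}{\eps}\big)\Big)\cdot\big(2k+\log\tfrac{L}{\ell_0}\big)^{O(k)}
\]
samples. It uses no momentum, preconditioner or function values. No predetermined schedule has such a guarantee. Moreover, whenever $\sigma_1>0$, every algorithm pays a factor $\log^{k-o(1)}L$ on top of $(1+\sigma_1^2)\ell_0\Delta/\eps^2$ as $L\to\infty$.
\end{abstract}

\section{Introduction}

Stochastic gradient descent minimizes a function $F$ through the recursion
\[
w_{t+1}=w_t-\eta_tg_t ,
\]
and much of its theory concerns the choice of $\eta_t$. Let $F$ be non-convex and $L$-smooth, let $\Delta=F(w_1)-\inf F$, and suppose that a stochastic gradient $g$ at $w$ has \emph{affine variance}:
\begin{equation}\label{eq:affine}
\mathbb E[g]=\nF(w),\qquad \mathbb E\nm{g-\nF(w)}^2\le\sigma_0^2+\sigma_1^2\nm{\nF(w)}^2 .
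\end{equation}
With a step size tuned to these constants, SGD reaches gradient norm $O(\eps)$ after
\begin{equation}\label{eq:tuned}
O\big(\rho\,L\Delta/\eps^2\big)\ \text{samples},\qquad \rho:=1+\sigma_1^2+\sigma_0^2/\eps^2
\end{equation}
\cite{GL13,BCN18}. Faw, Tziotis, Caramanis, Mokhtari, Shakkottai and Ward \cite{F22} proved that the adaptive step sizes of AdaGrad-Norm attain the corresponding $\widetilde O(1/\sqrt T)$ rate under the same assumptions, without tuning.

Can adaptive step sizes do more than recover \eqref{eq:tuned}? In the worst case over all $L$-smooth functions they cannot \cite{A23}. But $L$ is often determined by a few directions. A penalty for $k$ constraints creates $k$ large Hessian eigenvalues, and measured Hessians of neural networks show a small bulk and a few positive outliers \cite{S17,GKX19}. A constant step size must respect the largest outlier. AdaGrad-Norm never increases its step size, so one encounter with a steep direction slows it permanently. The usual remedy is a preconditioner. We ask whether a scalar step size is enough.

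\subsection{Contributions, Key Challenges and the Main Insights}

We show that it is. For every $k$, an adaptive step size replaces $L$ in \eqref{eq:tuned} by a bound on the spectrum \emph{without its $k$ largest eigenvalues}, at the price of $O(k)$ logarithmic factors (Theorem~\ref{thm:main}). That bound may grow with the gradient norm, which admits curved valleys with arbitrarily steep walls. Predetermined step sizes cannot achieve this, even with exact gradients (Proposition~\ref{prop:fixed}). Under multiplicative noise, each outlier costs every algorithm essentially one logarithmic factor (Theorem~\ref{thm:lower}).

These are statements about oracle complexity. Our rule uses minibatches, unlike the one in \cite{F22}, and its unoptimized exponents are far too large for practical use.

\paragraph{Main Challenge 1: Steps that do not descend.} A step size far above $1/L$ can increase $F$ and $\nm{\nF}$ enormously. It can also reach points where the negative curvature is as large as the outliers.

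\emph{Key Insight 1: Convexity up to relative error.} A barrier argument shows that $F$ satisfies the subgradient inequality up to a small \emph{relative} error, on balls whose radius does not depend on $L$. Affine noise is also a relative error. As a result, SGD follows the gradient flow to within the root of the sum of its squared step lengths.

\emph{Key Insight 2: Nested warm-up and cool-down.} When the gradient jumps, we suspend the current schedule and start a new one. It warms up while the iterate keeps moving and then cools down. We show that the whole excursion adds only a negligible amount to the sum of squared step lengths.

\paragraph{Main Challenge 2: Bounding the nesting.} Excursions contain excursions, and the cost is exponential in their depth. There is no fixed stiff subspace on which to induct.

\emph{Key Insight 3: Deep nesting creates outliers.} The displacements of nested excursions are nearly pairwise non-acute, and each is an approximate subgradient direction. From $k+1$ independent such directions we construct a single point whose Hessian has $k+1$ large eigenvalues. Hence the depth is $O(k)$.

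\medskip\noindent\textbf{Related Work.}
The analysis of AdaGrad-Norm in \cite{WWB19,F22} was sharpened in \cite{W23,AK23}. It was extended in \cite{W23,F23} to the $(L_0,L_1)$-smoothness of \cite{Z20}, which is our curvature assumption with no outliers. Parameter search matches tuned SGD up to logarithms \cite{AK24,KJ24,Z26}. If $\nabla^2F\succeq-\ell_0I$, accelerated proximal methods replace $L$ by $\sqrt{L\ell_0}$ for exact gradients \cite{C18}, and regularized SGD replaces $L$ by $\ell_0$ in the $\eps^{-4}$ term \cite{AZ18}. Long steps accelerate gradient descent by polynomial factors \cite{AP26,HJ26}. All of these bounds are polynomial in $L$.

Two lines of work are closest to ours. Kelner et al.\ \cite{K22} interleave big and little steps recursively and obtain polylogarithmic dependence on the condition number. Their objectives are sums of strongly convex functions on fixed orthogonal subspaces. Davis, Drusvyatskiy and Jiang \cite{DDJ24} interleave short steps with Polyak steps and prove local, nearly linear convergence under fourth-order growth, using exact gradients and values; see also \cite{DD26}. Our guarantee is global, non-convex and stochastic, and assumes neither a decomposition nor a growth condition. Recursive damping of long steps also appears in explicit solvers for stiff equations \cite{GK03}, and distance-based tests for reducing the step size appear in \cite{PDF20}.

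Our lower bound uses a chain of hidden directions as in \cite{C20,A23}. We guard each link by nested searches, in the spirit of the lower bound for Tarski fixed points in \cite{E20}. Lower bounds for strongly convex quadratics under relative gradient errors are given in \cite{VG26}.

\section{Preliminaries}\label{sec:prelim}

Let $F:\R^d\to\R$ be twice continuously differentiable with $\Delta<\infty$. Norms are Euclidean, and $O(\cdot)$ hides only absolute constants.

\begin{assumption}[Affine variance]\label{as:noise}
Every oracle answer satisfies \eqref{eq:affine} conditionally on the past.
\end{assumption}

\begin{assumption}[At most $k$ outliers]\label{as:spec}
There are $k\ge1$, $L\ge\ell_0>0$ and $\ell_1\ge0$ such that, with $\ell(w):=\ell_0+\ell_1\nm{\nF(w)}$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\nabla^2F(w)$ satisfy
\[
\lambda_1\le L+\ell(w),\qquad \lambda_{k+1}\le \ell(w),\qquad \lambda_d\ge-\ell(w)\qquad\text{for all }w.
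\]
The middle condition is void if $k\ge d$.
\end{assumption}

\begin{remark}[Motivation for the assumption]
Every $L$-smooth $C^2$ function satisfies Assumption~\ref{as:spec} for each $k$, with $\ell_1=0$ and some $\ell_0\le L$. For an example with $\ell_0\ll L$, take $F=f+h\circ c$. Let $f$ be $1$-smooth and $1$-Lipschitz, and let $h:\R^k\to\R$ be convex and $L$-smooth. Let the Jacobian $J$ of $c:\R^d\to\R^k$ have $k$ singular values in $[s,1]$, and let $\nm{\sum_iv_i\nabla^2c_i}\le\nm v$. Then $\nabla^2F$ differs from $J^\top\nabla^2h\,J$ by at most $1+\nm{\nabla h}\le1+(1+\nm{\nF})/s$ in norm. So $\ell_0=1+1/s$ and $\ell_1=1/s$, however stiff the penalty $h$ is. Negative outliers must be excluded, since they force $\Omega(\sqrt{L\Delta}/\eps)$ gradient queries already for $d=1$ \cite{CBS23}.
\end{remark}

\paragraph{The algorithm.} The inputs are $\eps>0$, $\delta\in(0,1)$, a batch size $m$, a length $R$ and an integer $n$. Put
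\[
M=n^{23},\qquad P=n^{12},\qquad q=1+1/P .
\]
We measure time by step sizes, so the \emph{duration} from round $s$ to round $t$ is $S(s,t)=\sum_{s\le j<t}\eta_j$. The algorithm keeps a stack of \emph{frames}, initially empty. A frame has an anchor $a$, a base $G$, a block length $H$ and a mode, warming or cooling. Its \emph{age} is the duration since it was pushed, and its life is divided into blocks. The bottom frame is the \emph{root}. Round $t$ is as follows.

\begin{enumerate}
\item \emph{Sample.} Draw $\lceil8\log(2t^2/\delta)\rceil$ minibatch means of size $m$ at $w_t$. Let $g_t$ be the one that is the center of the smallest ball containing more than half of them. If $\nm{g_t}\le\eps$, return $w_t$.
\item \emph{Pop.} Remove every frame with $\nm{g_t}\le G/2$.
\item \emph{End a block.} Suppose there is a top frame, it has $\nm{g_t}\le n^2G$, and its current block has duration at least $H$. Let $S$ be its age.
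\begin{itemize}
\item If it is warming, \emph{test} whether $\nm{w_t-a}\ge GS/20$. If the test fails, switch it to cooling.
\item If it is the root and has just passed a test with $GS\ge R$, remove it. We call this a \emph{time-out}.
\item Otherwise start a new block, with $H\leftarrow qH$ if warming and $H\leftarrow H/q$ if cooling.
\end{itemize}
\item \emph{Push.} If the stack is empty, or its top frame has $\nm{g_t}>n^2G$, push a warming frame with $a=w_t$, $G=\nm{g_t}$ and $H=H_0:=e^{-2n}R/G$, and start its first block.
\item \emph{Step.} Set $w_{t+1}=w_t-\eta_tg_t$ with $\eta_t=H/M$, where $H$ belongs to the top frame.
\end{enumerate}
The round is an \emph{own round} of the frame used in the last line. A frame pushed directly on another is its \emph{child}. Ages and block durations include the time spent in descendants.

For a sufficiently large absolute constant $C_0$, we choose the inputs so that
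\begin{equation}\label{eq:params}
n\ge C_0\big(k^3+\log(L/\ell_0)\big),\qquad \theta r/2\le R\le\theta r,\qquad m\ge144\rho/\theta^2,
\end{equation}
where $r:=(\ell_0/\eps+\ell_1)^{-1}$, $T_0:=n^{304k}$ and $\theta:=T_0^{-2}$. These choices give
\begin{equation}\label{eq:scale}
\ell(w)\le\max\{\eps,\nm{\nF(w)}\}/r,\qquad LR\le e^n\eps .
\end{equation}
Since $\nm{\nabla^2F}\le2L+\ell_1\nm{\nF}$ and $\ell_1R\le\theta$, Gr\"onwall's inequality on a segment also gives
\begin{equation}\label{eq:smooth}
\nm{\nF(y)-\nF(z)}\le4L\nm{y-z}+2\theta\nm{\nF(z)}\qquad\text{if }\nm{y-z}\le R.
\end{equation}
The selection rule in line 1 is from \cite{NY83}. It turns affine noise into a relative error.

\begin{lemma}[Relative accuracy]\label{lem:sample}
With probability at least $1-\delta$, a returned point has $\nm{\nF}\le2\eps$, and every round that does not return satisfies
\begin{equation}\label{eq:rel}
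\nm{g_t}>\eps,\qquad\nm{g_t-\nF(w_t)}\le\theta\nm{g_t}.
\end{equation}
\end{lemma}

The rest of the upper bound is deterministic. It concerns only rounds that satisfy \eqref{eq:rel}.

\section{Motivating the Proof}

The usual analysis starts from
\[
F(w_{t+1})\le F(w_t)-\eta_t\ip{\nF(w_t)}{g_t}+\tfrac L2\eta_t^2\nm{g_t}^2 .
\]
Control of $\sum_t\eta_t^2\nm{g_t}^2$ is the central property of AdaGrad-Norm in \cite{F22}, but this inequality multiplies the sum by $L$. We use the same sum to control a distance instead. Define the \emph{energy}
\[
E(s,t)=n^4\sum_{s\le j<t}\eta_j^2\nm{g_j}^2 .
\]
We will show that SGD stays within $\sqrt{E}$ of the gradient flow.

\paragraph{Returning to the valley.} Consider $F(x,y)=f(x)+\frac L2(y-\sin x)^2$. The flow runs along the valley floor. A long step leaves the floor, because the valley is curved and the gradient is noisy. The new iterate has a huge gradient, but it is close to a point with a small one.

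\begin{definition}[Witness]
A $(b,W)$-witness for $x$ is a point $z$ with $\nm{\nF(z)}\le b$ and $\nm{x-z}\le W$.
\end{definition}

A frame whose base is much larger than $b$ can travel only $O(W)$ before it fails a test. It therefore finds the scale $W$ by itself.

\paragraph{Avoiding compounding losses.} If each level of the stack needed $n$ times as many steps as the level below, the total cost would be $n^{\Theta(k^2)}$. We avoid this by taking a fresh witness from the flow in every block. The witness then stays close enough that the same $M$ and $P$ work at every depth.

\section{Main Results}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise} and~\ref{as:spec} and the conditions \eqref{eq:params} hold, and put
\[
N=1+\frac{\ell_0\Delta}{\eps^2}+\frac{\ell_1\Delta}{\eps}.
\]
With probability at least $1-\delta$, the algorithm returns a point with $\nm{\nF}\le2\eps$ within $n^{914k}N$ rounds. For the smallest admissible $n$ and $m$, it then uses at most
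\[
\rho\,N\,\big(2k+\log(L/\ell_0)\big)^{O(k)}\log(2N/\delta)
\]
stochastic gradients.
\end{theorem}

For fixed $k$ and $\ell_1=0$, the leading term corresponds to a squared gradient norm of $\widetilde O(\sigma_0\sqrt{\ell_0\Delta/T})$ after $T$ samples. No term of the bound is polynomial in $L$. The gain requires adaptivity, and larger batches cannot substitute for it.

\begin{proposition}[Predetermined schedules]\label{prop:fixed}
Fix $T\ge2$ and $\eta_1,\dots,\eta_T\ge0$. Suppose that for all $\lambda,\lambda'\in[1,L]$, exact gradient descent on $\frac12(\lambda x^2+\lambda'y^2)$ from $(\lambda^{-1/2},\lambda'^{-1/2})$ has $\min_{t\le T}\nm{\nF(w_t)}<1/2$. Then $T\ge\exp(c\log^{1/3}L)$ for an absolute $c>0$.
\end{proposition}

These instances have $k=2$ and $\ell_0=\Delta=1$, so Theorem~\ref{thm:main} solves them with $\log^{O(1)}L$ samples. Next, the exponent of the logarithm must be linear in $k$, even for algorithms that may query arbitrary points.

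\begin{theorem}[All algorithms]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $k\ge1$ and $K\ge2$ be integers, let $\sigma_1>0$ and $N_0=\lfloor\ell_0\Delta/(C\eps^2)\rfloor\ge1$, and suppose that
\[
\log(L/\ell_0)\ge CkK\log\big(N_0K^k(\sigma_1+1/\sigma_1)\big).
\]
For every randomized algorithm there is an instance of Assumptions~\ref{as:noise} and~\ref{as:spec}, with $\sigma_0=\ell_1=0$ and gap at most $\Delta$, on which with probability at least $1/2$ the first $\lfloor(1+\sigma_1^2)N_0K^k/8\rfloor$ queries all have $\nm{\nF}>2\eps$.
\end{theorem}

As $L\to\infty$ with the other parameters fixed, $K$ can be taken of order $\log L/\log\log L$. In this regime the minimax complexity is therefore $(1+\sigma_1^2)\,\ell_0\Delta\,\eps^{-2}\log^{\Theta(k)}L$. Both lower bounds are proved in Appendix~\ref{app:lower}. We now give the steps toward Theorem~\ref{thm:main}, with proofs in Appendices~\ref{app:prelim}--\ref{app:rate}.

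\subsection{Following the Gradient Flow}

\paragraph{Key Idea: Pay for curvature only at the base point.} Integrating $\nabla^2F\succeq-\ell(w)I$ along a segment gives a bound that depends on $L$, because a chord of a valley climbs its wall. The following inequality involves the gradient at one endpoint only. Inequalities of this type define Poliquin's primal-lower-nice functions \cite{P91}.

\begin{lemma}\label{lem:convex}
If $\Gamma\ge\max\{\eps,\nm{\nF(x)}\}$ and $\nm{y-x}\le r/8$, then
\[
F(y)\ge F(x)+\ip{\nF(x)}{y-x}-4\Gamma\nm{y-x}^2/r .
\]
\end{lemma}

For $G\ge\eps$, call an interval of rounds $[s,t]$ \emph{short at level $G$} if $\nm{g_j}\ge G/2$ for $s\le j<t$, and
\[
t-s\le T_0,\qquad G\,S(s,t)\le nR,\qquad E(s,t)\le R^2 .
\]

\begin{lemma}[Shadowing]\label{lem:shadow}
Let $[s,t]$ be short at level $G$, with duration $S>0$ and energy $E$. Let $\dot z=-\nF(z)$, where $z(0)$ is a $(2n^2G,R)$-witness for $w_s$, and write $\gamma(\tau)=\nm{\nF(z(\tau))}$. Then:
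\begin{enumerate}
\item[(a)] $\gamma(\tau')\le\gamma(\tau)+G/n^{20}$ for $0\le\tau\le\tau'\le S$;
\item[(b)] $\nm{w_t-z(S)}\le\nm{w_s-z(0)}+\sqrt E$;
\item[(c)] $\gamma(S)^2\le\nm{z(S)-z(0)}^2/S^2+G^2/n^{14}$;
\item[(d)] if $z(0)$ has a $(b,W)$-witness with $b\le3G$ and $W\le GS$, then $\gamma(S)^2\le b^2+W^2/S^2+G^2/n^{14}$.
\end{enumerate}
\end{lemma}

Parts (c) and (d) are approximate forms of classical estimates for convex gradient flows and proximal sequences \cite{B73,G91}.

\subsection{Bounding the Cost of a Frame}

\paragraph{Key Idea: Renew the witness in every block.} Parts (a) and (b) carry a witness through a block, and part (d) replaces it by a closer one. For a block of length $H$ in a frame with base $G$, write $\omega=GH/n^7$.

\begin{lemma}\label{lem:frame}
Consider a frame with base $G$ up to any round of its life, including its removal, that is at most $T_0$ rounds after its root was pushed. If it is a root, put $W=R$. Otherwise assume that its anchor has a $(G/100,W)$-witness with $W\le R$. Then:
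\begin{enumerate}
\item[(i)] Each block has $H_0\le H\le81W/(GP)$, at most $M$ own rounds, duration at most $2H$, and energy at most $\omega^2$.
\item[(ii)] The frame has at most $9n^{13}$ blocks, age $O(W/G)$ and energy at most $W^2/n^{25}$. All iterates during its life are within $O(W)$ of its anchor.
\item[(iii)] At most $2n$ children follow an own round before the next one. Each satisfies the assumption of this lemma with $3\omega$ in place of $W$.
\item[(iv)] The frame passes its first test before it has a child or is removed.
\end{enumerate}
\end{lemma}

By (iii), the assumption holds for every frame in the range considered.

\subsection{Bounding the Depth of the Stack}

\paragraph{Key Idea: A disc of subgradients forces outliers.} The bound on $\lambda_{k+1}$ is used only through the next lemma.

\begin{lemma}\label{lem:disc}
Let $\Gamma\ge\eps$, $0<\varrho\le r$ and $0<s\le1$. Let $\mathcal D\subset\{\nm v\le\Gamma\}$ be a closed $(k+1)$-dimensional disc of radius $s\Gamma$. If
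\[
F(y)\ge F(x)+\ip v{y-x}-\beta\Gamma\varrho\qquad\text{for all }v\in\mathcal D\text{ and }\nm{y-x}\le\varrho,
\]
then $\beta\ge s^2/20$.
\end{lemma}

\begin{lemma}\label{lem:depth}
During the first $T_0$ rounds of a root, the stack holds at most $6k+2$ frames.
\end{lemma}

\subsection{Wrapping up}

Lemmas~\ref{lem:frame} and~\ref{lem:depth} imply that a root lives for fewer than $T_0$ rounds. Comparison with the flow shows that $F$ decreases over each root. A root ends either by halving the gradient or by a time-out, and a time-out decreases $F$ by $\Omega(\eps R)$. Counting the two kinds of roots proves Theorem~\ref{thm:main}; see Appendix~\ref{app:rate}.

\begin{remark}[Removing the tuning]
Lines 2--5 use only $n$ and $R$. Following the search approach of \cite{AK24,KJ24}, interleave copies started at $w_1$ with $(n,R,m)=(2^a,2^b,2^c)$, for integers $a,c\ge1$ and $b\in\mathbb Z$. Halt a copy only if $g_t=0$, and give it a share of the queries proportional to $(ac(1+|b|))^{-2}$. For every $k$ and $\eps$, some copy satisfies \eqref{eq:params} with $n$ and $m$ each within a factor of two of its lower bound. So a method that knows only $\delta$ visits a $2\eps$-stationary point within the bound of Theorem~\ref{thm:main}, multiplied by the polylogarithmic factor $O((ac(1+|b|))^2)$ of that copy.
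\end{remark}

\section{Conclusion}

Under affine variance, adaptive step sizes reduce the cost of a fixed number of Hessian outliers in non-convex SGD from polynomial to polylogarithmic. Up to a constant in the exponent, no algorithm has a better dependence on them. We do not know whether the exponent $O(k)$ can be lowered to $k$, or whether Theorem~\ref{thm:main} holds with batch size one.

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{AZ18} Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
\bibitem{AP26} J. Altschuler, P. Parrilo. Stepsize hedging: an alternative mechanism for accelerating gradient descent. arXiv:2605.31386.
\bibitem{A23} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
\bibitem{AK23} A. Attia, T. Koren. SGD with AdaGrad stepsizes: full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. ICML, 2023.
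\bibitem{AK24} A. Attia, T. Koren. How free is parameter-free stochastic optimization? ICML, 2024.
\bibitem{BCN18} L. Bottou, F. Curtis, J. Nocedal. Optimization methods for large-scale machine learning. SIAM Review, 2018.
\bibitem{B73} H. Br\'ezis. \emph{Op\'erateurs maximaux monotones}. North-Holland, 1973.
\bibitem{C18} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.
\bibitem{C20} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
\bibitem{CBS23} S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.
\bibitem{DD26} D. Davis, D. Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393.
\bibitem{DDJ24} D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.
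\bibitem{DGS77} P. Delsarte, J. Goethals, J. Seidel. Spherical codes and designs. Geom. Dedicata, 1977.
\bibitem{E20} K. Etessami, C. Papadimitriou, A. Rubinstein, M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. ITCS, 2020.
\bibitem{F23} M. Faw, L. Rout, C. Caramanis, S. Shakkottai. Beyond uniform smoothness: a stopped analysis of adaptive SGD. COLT, 2023.
\bibitem{F22} M. Faw, I. Tziotis, C. Caramanis, A. Mokhtari, S. Shakkottai, R. Ward. The power of adaptivity in SGD: self-tuning step sizes with unbounded gradients and affine variance. COLT, 2022.
\bibitem{GK03} C. Gear, I. Kevrekidis. Telescopic projective methods for parabolic differential equations. J. Comput. Phys., 2003.
\bibitem{GL13} S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
\bibitem{GKX19} B. Ghorbani, S. Krishnan, Y. Xiao. An investigation into neural net optimization via Hessian eigenvalue density. ICML, 2019.
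\bibitem{G91} O. G\"uler. On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim., 1991.
\bibitem{HJ26} C. He, X. Jiang. Gradient descent achieves $O(\eps^{-7/4})$ convergence. arXiv:2611.31917.
\bibitem{K22} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. COLT, 2022.
\bibitem{KJ24} A. Khaled, C. Jin. Tuning-free stochastic optimization. ICML, 2024.
\bibitem{NY83} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{PDF20} S. Pesme, A. Dieuleveut, N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. ICML, 2020.
\bibitem{P91} R. Poliquin. Integration of subdifferentials of nonconvex functions. Nonlinear Anal., 1991.
\bibitem{S17} L. Sagun, U. Evci, V. G\"uney, Y. Dauphin, L. Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454.
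\bibitem{VG26} A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.
\bibitem{W23} B. Wang, H. Zhang, Z. Ma, W. Chen. Convergence of AdaGrad for non-convex objectives: simple proofs and relaxed assumptions. COLT, 2023.
\bibitem{WWB19} R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. ICML, 2019.
\bibitem{Z20} J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. ICLR, 2020.
\bibitem{Z26} Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, P. Zhao. Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis. arXiv:2604.16888.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

Throughout the upper bound, $n$ exceeds any absolute constant that we need, by the choice of $C_0$.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
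Let $\Gamma=\max\{\eps,\nm{\nF(w_t)}\}$. Each minibatch mean has conditional mean squared error at most $\rho\Gamma^2/m$. It is therefore within $\theta\Gamma/6$ of $\nF(w_t)$ with conditional probability at least $3/4$. By the Azuma--Hoeffding inequality, more than half of the means are this accurate, except with probability $\delta/(2t^2)$. In that case the selected ball has radius at most $\theta\Gamma/3$ and contains an accurate mean, so $\nm{g_t-\nF(w_t)}\le\theta\Gamma/2$. This implies $\Gamma\le2\max\{\eps,\nm{g_t}\}$, and both claims follow. Finally, take a union bound over $t$.
\end{proof}

\section{Deriving the Shadowing Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $\varrho=r/4$ and $\lambda=4\Gamma/r$. On the open ball $\nm{y-x}<\varrho$ define
\[
B(y)=-\frac{\lambda\varrho^2}2\log\Big(1-\frac{\nm{y-x}^2}{\varrho^2}\Big),\qquad
\Psi(y)=F(y)-\ip{\nF(x)}{y-x}+B(y).
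\]
With $p=\lambda/(1-\nm{y-x}^2/\varrho^2)\ge\lambda$, we have $\nabla B=p\,(y-x)$ and $\nabla^2B\succeq pI$. A critical point $y$ of $\Psi$ has $\nm{\nF(y)}\le\Gamma+p\varrho$. By \eqref{eq:scale}, $\ell(y)\le\lambda/4+p/4\le p/2$. So every critical point of $\Psi$ is a nondegenerate local minimum.

Since $\Psi\to\infty$ at the boundary, each trajectory of its gradient flow accumulates at a critical point, and hence converges to it. The basins of the critical points are open, disjoint and cover a connected set, so there is only one. As $x$ is critical, it is the global minimizer of $\Psi$. It remains to note that $B(y)\le\lambda\nm{y-x}^2$ for $\nm{y-x}\le\varrho/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shadow}]
(a) While $\gamma\le3n^2G$, we have $\dot\gamma\le\ell(z)\gamma\le9n^4G^2/r$. Over a duration $S\le nR/G$, the increase is at most $9n^5\theta G\le G/n^{20}$. Thus the flow exists on $[0,S]$, it satisfies $\gamma\le3n^2G$ there, and (a) holds.

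(b) Let $\Sigma=E/n^4$. By Cauchy--Schwarz, the steps have total length at most $\sqrt{T_0\Sigma}$. Hence
\[
\nm{w_j-z(\tau)}\le R+3n^3R+\sqrt{T_0}R/n^2\le\sqrt{T_0}\,\theta r
\]
for all $j\in[s,t]$ and $\tau\in[0,S]$. Add the inequalities of Lemma~\ref{lem:convex} at $w_j$ and at $z=z(\tau)$. Using \eqref{eq:rel} and $G\le2\nm{g_j}$, we get for $s\le j<t$
\[
\ip{g_j-\nF(z)}{w_j-z}\ge-O\big(n^2\sqrt{T_0}\,\theta\big)\nm{g_j}\nm{w_j-z}\ge-\nm{g_j}\nm{w_j-z}/T_0 .
\]
Let $\bar w(\tau)$ interpolate the iterates, moving with velocity $-g_j$ for duration $\eta_j$, and let $D=\nm{\bar w-z}$. During step $j$ we have $\nm{\bar w-w_j}\le\eta_j\nm{g_j}$, so
\[
\tfrac12(D^2)'=-\ip{g_j-\nF(z)}{\bar w-z}\le\nm{g_j}D/T_0+8n^2\eta_j\nm{g_j}^2 .
\]
An inequality $D(\tau)^2\le A^2+2\int_0^\tau\psi D$ with $A,\psi\ge0$ implies $D(\tau)\le A+\int_0^\tau\psi$. Therefore
\[
D(S)\le D(0)+4n\sqrt\Sigma+\sqrt{\Sigma/T_0}\le D(0)+\sqrt E .
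\]

(c), (d) Let $u$ be $z(S)$ in case (c), and the witness in case (d). In both cases $\nm{u-z(\tau)}\le4n^2GS$ on $[0,S]$. The error term of Lemma~\ref{lem:convex} between $u$ and $z(\tau)$, in either direction, is thus at most $\zeta=O(n^7\theta G^2S)$. This gives
\[
\tfrac{d}{d\tau}\tfrac12\nm{z(\tau)-u}^2\le F(u)-F(z(\tau))+\zeta .
\]
By (a), $F(z(\tau))-F(z(S))=\int_\tau^S\gamma^2\ge(S-\tau)(\gamma(S)^2-6G^2/n^{18})$. Integrating over $[0,S]$,
\[
S^2\gamma(S)^2\le\nm{z(0)-u}^2-\nm{z(S)-u}^2+2S\big(F(u)-F(z(S))\big)+O(G^2S^2/n^{18}).
\]
For $u=z(S)$ this proves (c). For (d), put $y=\nm{z(S)-u}$. Then $F(u)-F(z(S))\le by+\zeta$ by Lemma~\ref{lem:convex} at $u$, and $2Sby-y^2\le S^2b^2$.
\end{proof}

\section{The Life of a Frame}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
We use induction on the number of rounds of the frame under consideration. A child has fewer rounds, so the lemma applies to it once we supply its witness.

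\emph{Step 1: The first block.} By \eqref{eq:scale}, $LH_0\le e^{-n}$. The own steps of the first block have total length at most $n^2GH_0$. By \eqref{eq:smooth} and \eqref{eq:rel}, every $g_t$ up to the end of that block is within $G/10$ of the first one. So no child is pushed, the frame is not removed, and the displacement at the first test is at least $0.9\,GS$. This proves (iv).

We also have $W\ge PGH_0$. This is clear for a root. For a child, \eqref{eq:smooth} gives $G/2\le\nm{\nF(a)}\le G/50+4LW$, so $W\ge G/(10L)\ge PGH_0$.

\emph{Step 2: (i) implies (ii).} Suppose (i) holds for the blocks so far. Each value $H_0q^j$ occurs at most twice, and $H\le R/G=e^{2n}H_0$. So there are at most $2(4nP+1)\le9n^{13}$ blocks. Summing geometric series,
\[
\sum H=O(W/G),\qquad\sum\omega^2=O\big(W^2/(Pn^{14})\big)\le W^2/n^{25}.
\]
In particular, every interval of the frame's life so far is short at level $G$. The bound on the iterates follows from Lemma~\ref{lem:shadow}(a),(b), with the flow started at the assumed witness, or at the anchor for a root.

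We now prove (i) and (iii) block by block, together with the invariant
\begin{equation}\label{eq:inv}
\text{the first iterate of each block has a $(3G,2\omega)$-witness.}
\end{equation}
For the first block, the anchor is a $(2G,0)$-witness for itself, and the bound on $H$ holds by Step 1.

\emph{Step 3: Inside a block.} Suppose a child with base $G'>n^2G$ is pushed when the block has so far used energy at most $\omega^2$ and duration at most $2H$. Lemma~\ref{lem:shadow}(a),(b) carries the witness of \eqref{eq:inv} to a $(4G,3\omega)$-witness for the child's anchor. We have $4G\le G'/100$ and $3\omega\le R$. By induction, the child uses energy at most $9\omega^2/n^{25}$ and duration $O(\omega/G')=O(H/n^9)$.

The same witness and \eqref{eq:smooth} give $G'=O(L\omega)=O(e^n\eps)$. Consecutive children have bases that at least halve and that exceed $\eps$. So at most $2n$ of them follow one own round. An own round and these children therefore use duration at most $H$, and energy at most
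\[
\frac{n^8G^2H^2}{M^2}+\frac{18\,\omega^2}{n^{24}}=\frac{19\,\omega^2}{nM}\le\frac{\omega^2}M .
\]
An own round belongs to the block only if the duration so far is below $H$, and it adds $H/M$. So the block has at most $M$ own rounds, duration at most $2H$ and energy at most $\omega^2$. Taking the children in order justifies the supposition at the start of this step.

\emph{Step 4: Renewing the witness.} Suppose a completed block began with a $(b,2\omega)$-witness, where $b\le3G$. Start a flow at its first iterate, whose gradient norm is at most $2n^2G$. The block has duration at least $H$. By Lemma~\ref{lem:shadow}(b),(d), the endpoint of the flow is a $(b',\omega)$-witness for the first iterate of the next block, with
\begin{equation}\label{eq:renew}
b'^2\le b^2+5G^2/n^{14}.
\end{equation}
Over at most $9n^{13}$ blocks, the total increase is $O(G^2/n)$. Since $\omega$ changes by a factor $q\le2$ between blocks, \eqref{eq:inv} persists.

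\emph{Step 5: The upper bound on $H$.} Suppose a test is passed at age $S$ and a new block begins. For a root, $GS<R=W$, since there was no time-out. For a child, the energy so far satisfies $\sqrt E\le\sum\omega\le GS/n^7$. Lemma~\ref{lem:shadow}(a),(b), applied to the assumed witness, gives
\[
GS/20\le\nm{w_t-a}\le2W+GS/n^7+GS/50 ,
\]
so $GS\le80W$. The new length $H=H_0q^j$ satisfies $P(H-H_0)=\sum_{i<j}H_0q^i\le S$. Together with Step 1, this yields $H\le81W/(GP)$.

\emph{Step 6: The lower bound on $H$.} Suppose a test fails at age $S$, after a block of length $H$. By Step 1, $H\ge qH_0$. Start a flow at the anchor. By Lemma~\ref{lem:shadow}(b), it has moved at most $GS/20+GS/n^7$ at time $S$. By part (c), its gradient norm is then at most $G/19$. Its distance to the current iterate is at most $\sqrt E\le\sqrt{P+1}\,\omega\le2GH/n$.

Use this witness in part (d) for the first cooling block. The resulting witness has $b'^2\le(G/19)^2+O(G^2/n^2)$. By \eqref{eq:renew}, every completed cooling block then ends with a $(G/10,\omega)$-witness. If a cooling block of length $H_0$ were completed, \eqref{eq:smooth} and $LH_0\le e^{-n}$ would give $\nm{g_t}\le G/2$ in that round. The frame would then already have been removed in line 2. So $H$ never falls below $H_0$.
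\end{proof}

We record one consequence. Suppose a frame has passed a test, and let $S'$ be its age at the last test that it passed. The lengths of the blocks before that test sum to at most $S'$. The next block has length at most $2S'$, and the cooling blocks repeat earlier lengths. Hence $\sum H\le4S'$, and the frame's current age $S$ and energy $E$ satisfy
\begin{equation}\label{eq:last}
S\le8S',\qquad\sqrt E\le\sum\omega\le4GS'/n^7 ,
\end{equation}
where the sum includes the current block.

\section{The Stack is Shallow}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Suppose $\beta<s^2/20$. Let $v_0$ be the center of $\mathcal D$, and let $V$ be its direction space. Over $\nm{y-x}\le\varrho$ and $v\in\mathcal D$, minimize
\[
\Psi(y,v)=F(y)-F(x)-\ip v{y-x}+\frac\Gamma\varrho\nm{y-x}^2+\frac{\varrho}{20\Gamma}\nm{v-v_0}^2 .
\]
We have $\Psi(x,v_0)=0$, whereas $\Psi>0$ if $\nm{y-x}=\varrho$ or $\nm{v-v_0}=s\Gamma$. So a minimizer $(y,v)$ lies in the relative interior. The first-order condition gives $\nm{\nF(y)}\le3\Gamma$, and hence $\ell(y)\le3\Gamma/\varrho$ by \eqref{eq:scale}. For a unit vector $e\in V$, the second-order condition in the direction $(e,10\Gamma e/\varrho)$ reads
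\[
e^\top\nabla^2F(y)\,e+(2-20+10)\,\Gamma/\varrho\ge0 .
\]
By the Courant--Fischer theorem, $\lambda_{k+1}\ge8\Gamma/\varrho>\ell(y)$ at $y$. This contradicts Assumption~\ref{as:spec}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
Number the frames on the stack after line 4 of round $t$ by $1,\dots,h$, starting from the root. Let $G_i,S_i,E_i$ be the base, age and energy of frame $i$, and let $\omega_i$ refer to its current block.

A frame $i<h$ has a child, so it has passed a test. Its anchor and the iterate at its last passed test are at least $G_iS_i'/20$ apart. Let $w_{s_i}$ be whichever of the two is farther from $w_t$. Put $u_i=w_{s_i}-w_t$ and $e_i=u_i/\nm{u_i}$. By \eqref{eq:last},
\begin{equation}\label{eq:u}
G_iS_i\le320\nm{u_i},\qquad\max\{\sqrt{E_i},\omega_i\}\le160\nm{u_i}/n^7 .
\end{equation}
For $i<j<h$, both $w_{s_j}$ and $w_t$ occur during the life of frame $i+1$. Lemma~\ref{lem:frame}(ii),(iii) gives
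\begin{equation}\label{eq:sep}
\nm{u_j}=O(\omega_i)=O(\nm{u_i}/n^7).
\end{equation}
Let $I$ be the set of even $i<h$. It suffices to show that $|I|\le3k$.

\emph{Step 1: The directions are nearly non-acute.} Let $i<j$ be in $I$. Since $s_i$ is an own round of frame $i$, we have $\nm{\nF(w_{s_i})}\le2n^2G_i\le2G_j/n^2$. Also $\nm{u_i-u_j}=O(\omega_1)\le R$. Apply Lemma~\ref{lem:shadow}(a),(b) on $[s_j,t]$ at level $G_j$, with the flow started at $w_{s_i}$. With \eqref{eq:u}, this gives
\[
\nm{u_i}\le\nm{u_i-u_j}+\sqrt{E_j}+3G_jS_j/n^2\le\nm{u_i-u_j}+O(\nm{u_j}/n^2).
\]
On the other hand, $\nm{u_i-u_j}\le\nm{u_i}-\ip{e_i}{u_j}+\nm{u_j}^2/(2\nm{u_i})$. By \eqref{eq:sep}, $\ip{e_i}{e_j}\le O(n^{-2})\le1/n$.

\emph{Step 2: The directions are approximate subgradients.} Let $x$ be the anchor of the root. Put $\Gamma=n^2G_1/320$ and $\varrho=r/T_0$, so that $R\le\varrho/T_0$. Let $\nm{y-x}\le\varrho$. Lemma~\ref{lem:convex} at $x$ gives
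\begin{equation}\label{eq:flat}
F(y)\ge F(x)-3G_1\nm{y-x}.
\end{equation}
Fix $i\in I$ and $l\in[s_i,t)$. The iterate $w_l$ is within $O(R)$ of $x$, so $F(w_l)\ge F(x)-O(G_1R)$ by \eqref{eq:flat}. Lemma~\ref{lem:convex} at $w_l$ and \eqref{eq:rel} then give
\[
F(y)\ge F(x)+\ip{g_l}{y-x}-O(\nm{g_l}\varrho/T_0).
\]
Multiply these inequalities by $\kappa_l=\Gamma\eta_l/\nm{u_i}$. We have $u_i=\sum_l\eta_lg_l$ and $G_i\ge n^2G_1$. With \eqref{eq:u} and Cauchy--Schwarz, it follows that
\[
\sum_l\kappa_lg_l=\Gamma e_i,\qquad\sum_l\kappa_l\le1,\qquad\sum_l\kappa_l\nm{g_l}\le\Gamma\sqrt{T_0}.
\]
Adding \eqref{eq:flat} with the remaining weight, we obtain
\begin{equation}\label{eq:sub}
F(y)\ge F(x)+\ip v{y-x}-\Gamma\varrho/n
\end{equation}
for $v=\Gamma e_i$. By \eqref{eq:flat} it also holds for $v=0$, and hence on the convex hull of all these vectors.

\emph{Step 3: The directions are close to a $k$-dimensional subspace.} Let $\mu=(8k)^{-1/2}$. Suppose that no subspace of dimension at most $k$ is within distance $\mu$ of every $e_i$, $i\in I$. Choose $k+1$ of these vectors that span a parallelepiped of maximal volume. By maximality, each is at distance more than $\mu$ from the span of the other $k$. So the coordinate functionals of this basis have norm at most $1/\mu$. The convex hull in Step 2 therefore contains a $(k+1)$-dimensional disc of radius $\Gamma\mu/(2k+2)$, centered at $\Gamma/(2k+2)$ times the sum of the chosen vectors. Lemma~\ref{lem:disc} and \eqref{eq:sub} give $1/n\ge1/(2560k^3)$, which contradicts \eqref{eq:params}.

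\emph{Step 4: Counting.} Project the $e_i$ onto the subspace from Step 3 and normalize them. For $i\ne j$, their inner products satisfy $t_{ij}\le(1/n+\mu^2)/(1-\mu^2)\le1/(3k)$. The Gram matrix is positive semidefinite with rank at most $k$, so $\sum t_{ij}\ge0$ and $\sum t_{ij}^2\ge|I|^2/k$. As in the linear programming bound for spherical codes \cite{DGS77},
\[
\frac{2|I|^2}{3k}\le\sum_{i,j\in I}(t_{ij}+1)\Big(t_{ij}-\frac1{3k}\Big)\le2|I| ,
\]
because the off-diagonal terms are nonpositive. Hence $|I|\le3k$.
\end{proof}

\section{Obtaining the Convergence Rate}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:sample}.

\emph{Each root is short-lived.} During the first $T_0$ rounds of a root, every frame has at most $n^{37}$ own rounds and $n^{38}$ children, by Lemma~\ref{lem:frame}. By Lemma~\ref{lem:depth}, these rounds number at most $2n^{38(6k+1)+37}<T_0$. So the root lives for fewer than $T_0$ rounds.

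\emph{Each root decreases $F$.} Suppose a root is removed in round $t$, at age $S$. Then $\nm{g_t}\le n^2G$, and the root has passed a test. Let $z$ be the flow from its anchor $a$. By Lemma~\ref{lem:shadow}(b) and \eqref{eq:last}, $\nm{z(S')-a}\ge GS'/21$. Cauchy--Schwarz gives
\[
F(a)-F(z(S))\ge\int_0^{S'}\nm{\dot z}^2\ge G^2S'/441 .
\]
Also $\nm{w_t-z(S)}\le4GS'/n^7$, so Lemma~\ref{lem:convex} at $w_t$ gives $F(w_t)\le F(z(S))+12G^2S'/n^5$. Hence
\[
F(w_t)\le F(a)-G^2S'/500 ,
\]
and $w_t$ is the anchor of the next root. At a time-out, $G^2S'\ge\eps R$. So the number of time-outs is $A\le500\Delta/(\eps R)\le1000N/\theta$.

\emph{Counting the other roots.} Let $\gamma_1=\nm{\nF(w_1)}$. Since $\nm{\nabla^2F}\le2L+\ell_1\nm{\nF}$, the gradient norm along the flow from $w_1$ stays at least $\gamma_1/2$ for an arc length of $\gamma_1/(4L+2\ell_1\gamma_1)$. Therefore $\gamma_1^2\le(8L+4\ell_1\gamma_1)\Delta$, which gives $\gamma_1\le7e^nN\eps$.

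From one root to the next, the base grows by a factor of at most $n^2$ after a time-out, and at least halves otherwise. It always exceeds $\eps$. So at most $2A\log_2n+O(n+N)$ roots end without a time-out. The total number of rounds is $O(nNT_0/\theta)\le n^{914k}N$. Round $t$ uses $m\lceil8\log(2t^2/\delta)\rceil$ samples, which gives the sample bound.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Symbols introduced in this appendix are local to it.

\subsection{Predetermined Schedules}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $p_t(\lambda)=\prod_{s<t}(1-\eta_s\lambda)$. The coordinates of the gradient are $\sqrt\lambda\,p_t(\lambda)$ and $\sqrt{\lambda'}p_t(\lambda')$. So success at time $t$ requires $|p_t|<1/2$ at both eigenvalues.

Put $B=16T^2+1$ and $J=\lfloor\log L/(3\log B)\rfloor$. For $1\le j\le J$, choose $\lambda_j\in[B^{3j-2},B^{3j-1}]$ with $|1-\eta_s\lambda_j|\ge1/(4T)$ for all $s$. This is possible because each $s$ excludes a set of logarithmic length below $1/T$. Among the indices $s<t$, let $a_j(t)$ count those with $1/\eta_s\in(B^{3j-3},B^{3j}]$, and let $b_j(t)$ count those with $1/\eta_s\le B^{3j-3}$. Then
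\[
|p_t(\lambda_j)|\ge(1-1/B)^T(4T)^{-a_j(t)}(B-1)^{b_j(t)}\ge\tfrac12(4T)^{2b_j(t)-a_j(t)} .
\]
Thus $|p_t(\lambda_j)|<1/2$ forces $a_j(t)>2b_j(t)$.

Call $j$ \emph{heavy} at time $t$ if $a_j(t)>b_j(t)$. Since $b_j\ge\sum_{i<j}a_i$, at most $\log_2T+1$ indices are heavy at once. A \emph{spell} of $j$ is a maximal time interval on which $j$ is heavy and which contains a time with $a_j>2b_j$. Once a spell has ended, $b_j$ is at least one more than twice its value at the start of the spell. So each $j$ has at most $\log_2T+2$ spells.

By hypothesis, any two indices have overlapping spells. Charging each overlap to the spell that starts later gives $\binom J2\le J(\log_2T+2)^2$. Hence $J=O(\log^2T)$ and $\log L=O(\log^3T)$.
\end{proof}

\subsection{All Algorithms}

\paragraph{The construction.} Take a forest with $N_0$ ordered roots, regarded as siblings of level $k+1$. Every node of level $j\ge2$ has $K$ ordered children of level $j-1$. Number the nodes $1,\dots,Q$ in post-order, so that $N_0K^k\le Q\le2N_0K^k$. Let
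\[
\kappa=c/Q^5,\qquad B=\big\lceil(Q(\sigma_1+1/\sigma_1))^{C'}\big\rceil,
\]
where $c$ is a small and $C'$ a large absolute constant. The variables are $y\in\R^k$ and one block $u_\alpha\in\R^B$ for each root $\alpha$. Every node has an independent secret $\xi_\alpha$, a scale $s_\alpha$, and two functions $a_\alpha,b_\alpha$ of the variables.

\begin{itemize}
\item For a root, $\xi_\alpha$ is uniform on the sphere of radius $20$ in $\R^B$, $s_\alpha=1$ and $b_\alpha=\nm{u_\alpha-\xi_\alpha}$. Its $a_\alpha$ is the function $b$ of the previous root, or $0$ for the first root.
\item For a node of level $j\le k$, $\xi_\alpha$ is uniform on $[0,1]$. If $\alpha$ is the $i$th child of $\beta$, then $s_\alpha=s_\beta B^{-i}$. Let $c_\alpha$ be the sum of $\kappa s_{\alpha'}\xi_{\alpha'}$ over its earlier siblings $\alpha'$, and let $c_\alpha^+=c_\alpha+\kappa s_\alpha\xi_\alpha$. Put $a_\alpha=|y_j-c_\alpha|/s_\alpha$ and $b_\alpha=B|y_j-c_\alpha^+|/s_\alpha$.
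\end{itemize}
At every level, $a_\alpha$ is the function $b$ of the previous sibling, if there is one. For a non-root,
\begin{equation}\label{eq:nest}
b_\alpha\le4\quad\Longrightarrow\quad a_\alpha\le\kappa+4/B\le1 .
\end{equation}

Fix the following smooth functions on $[0,\infty)$.
\begin{itemize}
\item The cutoffs $\chi_1,\dots,\chi_{k+1}$ are nonincreasing, equal $1$ on $[0,2]$ and vanish on $[3,\infty)$. We require $\chi_j=1$ on the support of $\chi_{j+1}$, $|\chi_j'|=O(k)$ and $|\chi_j''|=O(k^2)$. We take $\chi_{k+1}$ to be one fixed function supported in $[0,5/2]$, so that its derivatives are $O(1)$.
\item The function $h$ takes values in $[0,1]$, vanishes on $[0,3]$ and equals $1$ on $[4,\infty)$.
\item The function $\Phi$ is nonincreasing, constant near $0$, has $\Phi'=-1$ on $[1,100]$, and vanishes on $[101,\infty)$.
\item The function $\Theta$ is nondecreasing, vanishes on $[0,40]$, and has $\Theta'=2$ on $[41,\infty)$.
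\end{itemize}
For a root, let $\phi_\alpha=-\chi_{k+1}(a_\alpha)\Phi(b_\alpha)$. For a node of level $j\le k$, let
\[
\phi_\alpha=-\kappa s_\alpha\xi_\alpha(y_j-c_\alpha)\,\chi_j(a_\alpha)\prod_{\beta}\chi_j(a_\beta)h(b_\beta)\prod_{\beta'}h(b_{\beta'}),
\]
where $\beta$ runs over the proper ancestors of $\alpha$, and $\beta'$ over the roots that follow the root of $\alpha$. Finally, set
\[
f(y,u)=\tfrac12\nm y^2+\sum_{\alpha\text{ root}}\Theta(\nm{u_\alpha})+\sum_\alpha\phi_\alpha,\qquad F(x,u)=f(Dx,u),
\]
where $D=\mathrm{diag}(D_1,\dots,D_k)$ and $D_j=B^{(K+3)(k+1-j)}$ for $1\le j\le k+1$. The starting point is the origin.

\begin{lemma}\label{lem:class}
We have $F(0)-\inf F=O(N_0)$. For an absolute $C_1\ge1$, the Hessian of $F$ has $\lambda_d\ge-C_1$, $\lambda_{k+1}\le C_1$ and $\lambda_1\le2C_1D_1^2$. Moreover, $\nm{\nF}\ge3/4$ wherever $b_Q>4$.
\end{lemma}

\begin{proof}
A non-root term has $O(Q)$ cutoff factors, each varying on a length scale $\Omega(s_\alpha/Q)$. Its value, gradient and Hessian in $(y,u)$ are thus $O(\kappa s_\alpha^2)$, $O(\kappa Q^2s_\alpha)$ and $O(\kappa Q^4)$. For small $c$, any sum of non-root terms has value, gradient and Hessian bounded by $1/4$. Root terms are bounded and $\Theta\ge0$, which proves the bound on the gap.

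The root terms and the $\Theta$ terms depend only on $u$. Their Hessian is block tridiagonal with bounded blocks. Hence $\nabla^2f+\mathrm{diag}(0,C_1I)\succeq0$, and this relation survives the substitution $y=Dx$. On the $u$-subspace, which has codimension $k$, the Hessian of $F$ is at most $C_1$. The bound on $\lambda_1$ follows from $\nm{\nabla^2f}\le2C_1$.

If $b_Q>4$, let $\alpha$ be the first root with $b_\alpha>1$, so that $\chi_{k+1}(a_\alpha)=1$. Differentiate in the direction $(u_\alpha-\xi_\alpha)/b_\alpha$. Every root term and every $\Theta$ term contributes a nonnegative amount. If $b_\alpha\le100$, then $\phi_\alpha$ contributes $1$. Otherwise $\Theta(\nm{u_\alpha})$ contributes at least $1$. The non-root terms subtract at most $1/4$.
\end{proof}

Let $F_t$ be obtained from $F$ by deleting the terms $\phi_\alpha$ with $\alpha>t$, and replacing the factors $h(b_\beta)$ with $\beta>t$ by $1$. It is determined by $\xi_1,\dots,\xi_t$.

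\begin{lemma}[Later secrets are hidden]\label{lem:hide}
Let $1\le t\le Q$. At a point where $b_\alpha>4$ for all $\alpha\ge t$, we have $\nm{\nF-\nF_t}\le\nm{\nF}/B$.
\end{lemma}

\begin{proof}
The replaced factors equal $1$ near the point. Consider a node $\alpha>t$, of level $j$, such that the point lies in the support of $\phi_\alpha$. Then $a_\beta$ lies in the support of $\chi_j$, and so $a_\beta\le3$, whenever $\beta$ is $\alpha$ or one of its ancestors. If $\alpha$ were a leaf, $\alpha-1$ would be the previous sibling of such a $\beta$, giving $b_{\alpha-1}\le3$. This is excluded. So $j\ge2$, and $\alpha-1$ is the last child of $\alpha$.

Freeze all variables except $y_1,\dots,y_{j-1}$, and let $\psi$ be the resulting restriction of $f$. It is $\frac12$-strongly convex. For descendants of $\alpha$, all frozen cutoff factors equal $1$.

Every other term of level below $j$ vanishes identically. Indeed, its node has an ancestor $\beta'$ that is a different sibling of some $\beta$ as above. If $\beta'$ comes after $\beta$, then $a_{\beta'}>4$ by hypothesis. If $\beta'$ comes before $\beta$, the previous sibling of $\beta$ has $b=a_\beta\le3$. For roots, this makes one of the term's factors $h$ vanish. For non-roots, it gives $b_{\beta'}\le3$ by \eqref{eq:nest}, with the same effect.

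Now look near $(0,\dots,0,c_{\alpha-1}^+)$. By \eqref{eq:nest}, every child of $\alpha$ has $a\le1$ and $b\le1$ there. So the terms of deeper descendants vanish, and the terms of the children sum to $-c_{\alpha-1}^+y_{j-1}$ plus a constant. This point is therefore the minimizer of $\psi$. At the original point, strong convexity and $b_{\alpha-1}>4$ give
\[
\nm{\nF}\ge D_{j-1}\nm{\nabla\psi}\ge\tfrac12D_{j-1}|y_{j-1}-c_{\alpha-1}^+|\ge2D_{j-1}s_\alpha B^{-K-1}=2B^2D_js_\alpha .
\]
The term $\phi_\alpha$ does not depend on $y_1,\dots,y_{j-1}$, so it contributes $O(D_js_\alpha)$ to $\nF$. Summing over $\alpha$ gives a relative error of $O(Q/B^2)\le1/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varsigma=\min\{\sigma_1,1\}$ and $p=(1+\varsigma^2)/(1+\sigma_1^2)$. The oracle returns
\[
g=\frac Zp\big(\nF+\varsigma\nm{\nF}\,\nu\big),
\]
with fresh independent $Z\sim\mathrm{Bernoulli}(p)$ and $\nu\sim\mathcal N(0,I/d)$, where $d=k+N_0B\le QB$. It is unbiased and has variance $\sigma_1^2\nm{\nF}^2$. Let $T=\lfloor(1+\sigma_1^2)N_0K^k/8\rfloor$. Since $Tp\le Q/4$, with probability at least $3/4$ fewer than $Q$ of the first $T$ variables $Z$ equal $1$. Condition on such a sequence.

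Consider a simulation in which a query preceded by $t-1$ ones is answered using $F_t$ instead of $F$. That query is independent of $\xi_t,\dots,\xi_Q$. Fix $\alpha\ge t$. If $\alpha$ is not a root, then $b_\alpha\le4$ at the query with probability at most $8/(\kappa B)$. If $\alpha$ is a root, this event forces $\ip{\xi_\alpha}{u_\alpha/\nm{u_\alpha}}\ge12$, which has probability at most $3/B$ by Chebyshev's inequality.

When none of these events occurs, Lemma~\ref{lem:hide} applies. The true and simulated answers are then both zero, or are Gaussians with Kullback--Leibler divergence $O(d/(\varsigma B)^2)$. By Pinsker's inequality, they can be coupled to agree except with probability $O(\sqrt{Q/B}/\varsigma)$. Over all $T$ queries, the total failure probability is
\[
O\big(TQ/(\kappa B)+T\sqrt{Q/B}/\varsigma\big)\le1/4
\]
when $C'$ is large. So with probability at least $1/2$, all $T$ true queries have $b_Q>4$, and hence $\nm{\nF}\ge3/4$. By averaging, this holds for some fixed choice of the secrets.

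Finally, replace $F(w)$ by $(9C_1\eps^2/\ell_0)\,F\big(\ell_0w/(3C_1\eps)\big)$. Gradients are multiplied by $3\eps$ and Hessians by $\ell_0/C_1$. By Lemma~\ref{lem:class}, the gap becomes $O(N_0\eps^2/\ell_0)$, and the largest eigenvalue is at most $2\ell_0B^{2k(K+3)}$. For large $C$, the hypotheses make these at most $\Delta$ and $L$. Each of the $T$ queries has gradient norm at least $9\eps/4>2\eps$.
\end{proof}

\end{document}
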